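# Sharp memory tolerance of Buehler-optimal confidence intervals on the average success probability of sequential Bernoulli trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Buehler-optimal confidence interval for independent Bernoulli trials is examined when the $n$ trials come from a source with $w$ internal states and arbitrary time-dependent dynamics. For success frequencies away from 0 and 1, its error probability is shown to exceed the nominal value by $O((w^2/n)^{1/4})$. This order is attained for $n^\gamma\le w\le\sqrt n$, for any fixed $\gamma>0$. The interval therefore keeps its asymptotic level exactly when $w=o(\sqrt n)$. A correction of optimal order restores validity. Finally, a single qubit of memory is shown to break the interval.

## I. Introduction

Consider binary outcomes $T_1,\dots,T_n$ produced one after the other by a source with memory states $W_0,\dots,W_n\in\{1,\dots,w\}$. Given the history $\mathcal F_{i-1}$ of states and outcomes, the law of $(T_i,W_i)$ is an arbitrary function of $i$ and $W_{i-1}$. We call this a *$w$-state source*. The aim is to bound the random quantity
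$$\bar q=\frac1n\sum_{i=1}^n q_i,\qquad q_i=P(T_i=1\mid\mathcal F_{i-1}),$$
from the observed frequency $\bar T=\frac1n\sum_i T_i$. If $W_0$ is fixed and $W_i$ is a function of $(i,W_{i-1},T_i)$, we speak of *deterministic updates*. In that case $q_i=P(T_i=1\mid T_1,\dots,T_{i-1})$. Time-inhomogeneous binary Markov chains of order $k$ are examples, with $w=2^k$.

The case $w=1$ is that of independent trials. Following Hoeffding [2] and Agnew [3], the largest monotone lower confidence bound $\hat q_\alpha$ of level $1-\alpha$ was found by Mattner and Tasto [4] and by Bancal and Sekatski [1], who denote it $\hat q^f_\alpha$. The last section of [1] asserts that this bound also applies to dependent trials, with $\bar q$ defined as above.

Some restriction is needed for this to be true. Storopoli [5] recently determined worst-case tails under unlimited feedback, and showed that binomial confidence limits can fail against a source that tracks its running count. The Azuma–Hoeffding and Kato inequalities [6,7] hold for every source, but they replace the normal quantile by $\sqrt{2\log(1/\alpha)}$ at best, that is, 1.64 by 2.45 when $\alpha=0.05$.

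Here we ask how much memory a source needs in order to break $\hat q_\alpha$. The normal approximations known to us do not answer this. They require a nearly constant conditional variance [8] or a mixing condition [9,10], and even a two-state source may have neither.

To state the answer, fix $\alpha,\kappa\in(0,1/2)$. Define the error event and its worst-case probability by
$$\mathcal E=\{\bar q<\hat q_\alpha,\ \kappa\le\bar T\le1-\kappa\},\qquad \alpha_{n,w}=\sup_{w\text{-state sources}}P(\mathcal E).$$
Theorems 2 and 3 show that
$$c\left(\frac{w^2}{n}\right)^{1/4}\le\alpha_{n,w}-\alpha\le C\left(\frac{w^2}{n}\right)^{1/4}.\tag{1}$$
The upper bound holds for all $n$ and $w$. The lower bound holds for $n^\gamma\le w\le\sqrt n$ and $n$ large, with $c$ depending on $\gamma>0$. Hence $\alpha_{n,w}\to\alpha$ if and only if $w=o(\sqrt n)$, so the threshold is $\frac12\log_2 n$ bits. The restriction on $\bar T$ cannot be dropped, and the memory must be classical (Section VII).

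Two ingredients are borrowed. Lemma 1 adapts the comparison of spread and second moment used by Paterson *et al.* [11] for the overhang problem. The cube-root law for machines with small memory is due to Braverman, Garg and Zamir [12], and Lemmas 1 and 6 are variants of their two bounds for the coin problem. Our contributions are the normal approximation without mixing of Theorem 1, the rate (1), and their consequences.

## II. Fluctuations of a finite memory

We write $E_t$ for expectation given $\mathcal F_t$, and set $\xi_i=T_i-q_i$, $\sigma(p)=\sqrt{p(1-p)}$ and
$$X=\frac1{\sqrt n}\sum_i\xi_i,\qquad \bar v=\frac1n\sum_i\sigma(q_i)^2,\qquad \Delta=\frac1n\sum_i(q_i-\bar q)^2,\qquad D=E\Delta .$$
Note that $\sigma(\bar q)^2=\bar v+\Delta$.

The positive constants $c,C$ may change from line to line, and we do not evaluate them. They never depend on $n$, $w$ or the source. They can be chosen uniformly for $\alpha$ in a compact subset of $(0,1/2)$.

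For a process $Y$, let $d_t(Y)=Y_t-E_{t-1}Y_t$ and $b_t(Y)=E_{t-1}Y_t-Y_{t-1}$.

**Lemma 1.** *Let $Y_t$ be a complex function of $W_t$ for $0\le t\le m$, and let $H=|Y_m|+\sum_{t=1}^m|b_t(Y)|$. Then*
$$\sum_{t=1}^mE|d_t(Y)|\le(2mw)^{1/3}\|H\|_2 .$$

*Proof.* Put $\pi_t(x)=P(W_{t-1}=x)$ and $\eta_t(x)=E[\,|d_t|\mid W_{t-1}=x]$. The terms on the left of $Y_0+\sum d_t=Y_m-\sum b_t$ are orthogonal, so $\sum_{t,x}\pi_t\eta_t^2\le EH^2$.

Now run an independent copy of the source, marked by primes. Given both histories up to time $t-1$, the expectation of $|Y_t-Y'_t|$ is at least
$$|Y_{t-1}-Y'_{t-1}|-|b_t|-|b'_t|+\mathbf 1\{W_{t-1}=W'_{t-1}\}\,\eta_t(W_{t-1}).$$
If the states differ, this is Jensen's inequality. If they agree, then $Y_t-Y_t'=d_t-d'_t$, and we apply Jensen's inequality to $d'_t$ alone. Summing over $t$ gives $\sum_{t,x}\pi_t^2\eta_t\le2EH$.

Finally, $\pi\eta=(\pi^2\eta)^{1/3}(\pi\eta^2)^{1/3}\cdot1$. Hölder's inequality over the $mw$ pairs $(t,x)$ concludes the proof. ∎

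Given $\mathcal F_t$, the later rounds again form a $w$-state source, so the lemma also applies conditionally. We use this to control products.

**Lemma 2.** *For $1\le i\le m$, let $a_i,u_i$ be complex functions of $W_{i-1}$ with $|a_i|\le1$, $|1-a_i|\le\Lambda/m$ and $|u_i|\le\beta$, where $\Lambda\ge1$. Let $F$ be a function of $W_m$ with $|F|\le1$, and put*
$$Y_t=E_t\Big[F\prod_{t<i\le m}a_i(1+u_i\xi_i)\Big],\qquad Y^0_t=E_t\Big[F\prod_{t<i\le m}a_i\Big].$$
*If $\mu=\beta\Lambda(2mw)^{1/3}\le1/6$, then $|Y_0|\le1+4\mu$ and*
$$E|Y_0-Y_0^0|\le\beta\sum_tE|d_t(Y^0)|+12\mu^2 .$$

*Proof.* The variables $Y_t$, $Y^0_t$ and $Z_t=Y_t-Y_t^0$ are functions of $W_t$. With $g_t=u_tE_{t-1}[\xi_td_t(Y)]$ we have
$$Y_{t-1}=a_t(E_{t-1}Y_t+g_t),\qquad Z_{t-1}=a_t(E_{t-1}Z_t+g_t).\tag{2}$$
Let $G_t=\sum_{i>t}|g_i|$ and $\Gamma=\max_t\|E_tG_t\|_\infty<\infty$. Since $Z_m=0$, Eq. (2) gives $|Z_t|\le E_tG_t\le\Gamma$, and so $|Y_t|\le1+\Gamma$. Moreover, $G_t^2\le2\sum_{i>t}|g_i|G_{i-1}$ and $g_i$ is $\mathcal F_{i-1}$-measurable. Hence $E_tG_t^2\le2\Gamma^2$.

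By Eq. (2), $|b_i(Y)|\le\Lambda(1+\Gamma)/m+|g_i|$. Also $|g_i|\le\beta E_{i-1}|d_i(Y)|$. Lemma 1, applied conditionally on each $\mathcal F_t$, therefore yields
$$\Gamma\le\beta(2mw)^{1/3}\big(1+\Lambda(1+\Gamma)+\sqrt2\,\Gamma\big)\le\mu(2+3\Gamma).$$
Thus $\Gamma\le4\mu$, which proves the first claim.

Similarly, $|b_i(Z)|\le\Lambda\Gamma/m+|g_i|$, so Lemma 1 gives $\beta\sum_tE|d_t(Z)|\le3\mu\Gamma\le12\mu^2$. The second claim follows from $E|Z_0|\le EG_0\le\beta\sum_tE|d_t(Y^0)+d_t(Z)|$. ∎

The remaining sum is small when the $q_i$ vary little within a run. This observation is responsible for the exponent $1/4$ in Eq. (1).

**Lemma 3.** *Define $Y^0$ as above with $m=n$, $F=1$ and $a_i=a(q_i)$, where $a(0)=1$, $|a|\le1$ and $|a'|\le\Lambda/n$ on $[0,1]$, with $\Lambda\ge1$. Then*
$$\sum_tE|d_t(Y^0)|\le C\Lambda^2(nwD)^{1/3}.$$

*Proof.* Fix $k\le n$. Let $p=\frac1k\sum_{i\le k}q_i$, which is $\mathcal F_{k-1}$-measurable, and let $G=\frac1n\sum_{i=1}^n|q_i-p|$. Then $G\le1$ and
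$$G^2\le\Delta+(p-\bar q)^2\le2n\Delta/k .$$
Given $\mathcal F_{k-1}$, the variable $U_t=Y^0_t-a(p)^{n-t}$ is a function of $W_t$. For $t\ge k$ it satisfies $d_t(U)=d_t(Y^0)$, $|U_t|\le\Lambda E_tG$ and
$$b_t(U)=(1-a_t)E_{t-1}U_t-(a_t-a(p))\,a(p)^{n-t}.$$
On the rounds $k\le t\le\min(2k-1,n)$, the variable $H$ associated with $U$ therefore has $\|H\|_2\le(2\Lambda+\Lambda^2)\|G\|_2$. By the conditional form of Lemma 1 and Jensen's inequality, these rounds contribute at most
$$3\Lambda^2(2kw)^{1/3}\min\big(1,\sqrt{2nD/k}\big).$$
Sum over $k=1,2,4,\dots$. The terms with $k\le nD$ and those with $k>nD$ are bounded by two geometric series, each of total $O(\Lambda^2(nwD)^{1/3})$. ∎

## III. Normal approximation without mixing

We now show that $X$ is nearly normal with variance $\bar v$, jointly with the random pair $A=(\bar q,\bar v)$. Let $\Phi$ be the standard normal distribution function, let $\bar\Phi=1-\Phi$, and set
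$$\epsilon=(w^2/n)^{1/6},\qquad\delta=\epsilon D^{1/3}+\epsilon^2,\qquad R_\theta=e^{\mathrm i\theta X}-e^{-\theta^2\bar v/2}.$$
We will use $(nw)^{1/3}=\epsilon\sqrt n$ and $n^{-1/2}\le\epsilon^3$.

**Proposition 1.** *Let $\epsilon$ be smaller than a suitable absolute constant. For $|\theta|\le\epsilon^{-2}$, $s\in\mathbb R^2$ and $\Lambda=1+\theta^2+2|s|$,*
$$\Big|E\big[R_\theta\,e^{\theta^2\bar v/4+\mathrm is\cdot A}\big]\Big|\le C|\theta|\,\delta\,\Lambda^3e^{C\epsilon^{1/3}\Lambda}.$$

*Proof.* Put $\vartheta=\theta/\sqrt n$, so that $|\vartheta|\le\epsilon$. We have $e^{\mathrm i\vartheta\xi_i}=\varphi(q_i)(1+u_i\xi_i)$, where
$$\varphi(q)=e^{-\mathrm i\vartheta q}\big(1+q(e^{\mathrm i\vartheta}-1)\big),\qquad u_i=\frac{e^{\mathrm i\vartheta}-1}{1+q_i(e^{\mathrm i\vartheta}-1)},\qquad |u_i|\le\beta:=2|\vartheta|.$$
Write $\log\varphi(q)=-\vartheta^2q(1-q)/2+r(q)$. Then $r(0)=r(1)=0$, and a Taylor expansion gives $|r'|\le C|\vartheta|^3$. Hence $|r(q)|\le C|\vartheta|^3q(1-q)$. Define
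$$a(q)=\exp\Big(r(q)+\frac{\mathrm is_1q+(\mathrm is_2-\theta^2/4)\,q(1-q)}n\Big).$$
For small $\epsilon$ the exponent has nonpositive real part, and $a$ satisfies the hypotheses of Lemma 3. Furthermore,
$$\prod_ia(q_i)(1+u_i\xi_i)=e^{\mathrm i\theta X+\theta^2\bar v/4+\mathrm is\cdot A},\qquad
\Big|\prod_ia(q_i)-e^{-\theta^2\bar v/4+\mathrm is\cdot A}\Big|\le\frac{C|\theta|^3}{\sqrt n}.$$
With $m=n$ and $F=1$, the parameter of Lemma 2 is $\mu=2^{4/3}|\theta|\Lambda\epsilon$. If $\mu\le1/6$, the claim follows from Lemmas 2 and 3.

If $\mu>1/6$, then $1\le36\mu^2\le C|\theta|\delta\Lambda^3$, so it suffices to show $|Y_0|\le e^{C\epsilon^{1/3}\Lambda}$. Split the rounds into at most $2\Lambda$ blocks of length at most $m=\lceil n/\Lambda\rceil$. We have $|1-a(q_i)|\le\min(2,\Lambda/n)\le2/m$. Since $\theta^2\le\min(\Lambda,n)$, we also have $m\le2n/\theta^2$. Lemma 2 thus applies on each block, with 2 in place of $\Lambda$ and with parameter at most
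$$2\beta(2mw)^{1/3}\le7\epsilon|\theta|^{1/3}\le7\epsilon^{1/3}.$$
Using its first conclusion from the last block to the first gives $|Y_0|\le(1+28\epsilon^{1/3})^{2\Lambda}$. ∎

**Theorem 1.** *Let $\psi:\mathbb R^2\to[0,1]$ be smooth, with compact support in $\{(q,v):v\ge v_0\}$ for some $v_0\in\mathbb R$. Let $h$ be real and smooth near this support, and let $\Theta>0$. There is $C=C(\psi,v_0,h,\Theta)$ such that every $w$-state source satisfies*
$$|E[\psi(A)R_\theta]|\le C\delta\qquad\text{for }|\theta|\le\Theta.\tag{3}$$
*If $v_0>0$, then also*
$$\sup_x\left|E\left[\psi(A)\left(\mathbf 1\{X>h(A)+x\}-\bar\Phi\Big(\frac{h(A)+x}{\sqrt{\bar v}}\Big)\right)\right]\right|\le C\delta.\tag{4}$$

*Proof.* We may assume that $\epsilon$ is small. For $|\theta|\le\epsilon^{-2}$ put
$$g=\psi e^{-\mathrm i\theta h},\qquad\lambda=1+\theta^2,\qquad\rho=\theta^2/4,\qquad\tau=\epsilon^{1/3}/\lambda.$$
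Let $P_t$ denote convolution with the centred Gaussian of covariance $tI$ on $\mathbb R^2$. The derivatives of $g$ of order 18 are $O(\lambda^9)$. Iterating the bound $\|(1-P_\tau)f\|_\infty\le\frac\tau2\|\nabla^2f\|_\infty$, where $\nabla^2$ is the Laplacian, gives
$$\|(1-P_\tau)^9g\|_\infty\le C\epsilon^3 .$$
Up to this error, $g$ is a fixed linear combination of the functions $P_tg$ with $t=\tau,2\tau,\dots,9\tau$.

By Fourier inversion applied to $ge^{-\rho v}$, we can write, for $y=(q,v)$,
$$g(y)=\int f(s)\,e^{\rho v+\mathrm is\cdot y}\,ds,\qquad|f(s)|\le C\lambda^6e^{-\rho v_0}(1+|s|)^{-6}.$$
The operator $P_t$ multiplies the integrand by a factor of modulus $e^{t(\rho^2-|s|^2)/2}$. For $\tau\le t\le9\tau$, maximizing over $|s|$ shows that
$$t(\rho^2-|s|^2)/2+C\epsilon^{1/3}(\lambda+2|s|)\le C'\epsilon^{1/3}\lambda .$$
We now integrate the bound of Proposition 1 over $s$. Since $E|R_\theta|\le C\min(|\theta|,1)$, we obtain
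$$|E[g(A)R_\theta]|\le C|\theta|\,\delta\,\lambda^9e^{-v_0\theta^2/4+C\epsilon^{1/3}\lambda}+C\epsilon^3\min(|\theta|,1).\tag{5}$$
The choice $h=0$ proves Eq. (3).

The two terms in Eq. (4) are the tails of two measures of equal mass, whose Fourier transforms differ by $E[g(A)R_\theta]$. The second measure has density at most $v_0^{-1/2}$. For small $\epsilon$, the exponential in Eq. (5) is at most $Ce^{-v_0\theta^2/8}$. Esseen's inequality (Appendix) with cutoff $\epsilon^{-2}$ therefore bounds the difference by $C(\delta+\epsilon^3\log(1/\epsilon)+\epsilon^2)\le C\delta$. ∎

## IV. Coverage of the one-sided interval

Define $z=z_\alpha>0$ by $\bar\Phi(z)=\alpha$. We first express the error event in terms of $X$.

**Lemma 4.** *For large $n$, uniformly in $\kappa\le\bar T\le1-\kappa$,*
$$\hat q_\alpha=\bar T-z\sigma(\bar T)/\sqrt n+O(1/n).\tag{6}$$
*Moreover, in this range,*
$$X>z\sigma(\bar q)+\frac C{\sqrt n}\ \Longrightarrow\ \bar q<\hat q_\alpha\ \Longrightarrow\ X>z\sigma(\bar q)-\frac C{\sqrt n}.$$

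*Proof.* Let $I(p)$ be the probability that a binomial variable with parameters $(n,p)$ is at least the observed count $n\bar T$. By [1], $\hat q_\alpha$ solves $I(p)=\alpha$ whenever $\alpha\le I(\bar T-1/n)$. For $p\in[\kappa/2,1-\kappa/2]$, the Berry–Esseen theorem gives
$$I(p)=\bar\Phi\big(\sqrt n(\bar T-p)/\sigma(p)\big)+O(n^{-1/2}).$$
In particular $I(\bar T-1/n)\to1/2>\alpha$. Evaluating the increasing function $I$ at $\bar T-z\sigma(\bar T)/\sqrt n\pm K/n$, for a large constant $K$, proves Eq. (6).

The implications follow from $X=\sqrt n(\bar T-\bar q)$ and $|\sigma(\bar q)-\sigma(\bar T)|\le|\bar q-\bar T|/\sigma(\bar T)\le C|X|/\sqrt n$. ∎

**Theorem 2.** *For all $n$ and $w$, we have $\alpha_{n,w}\le\alpha+C(w^2/n)^{1/4}$ with $C=C(\alpha,\kappa)$.*

*Proof.* We may assume that $\epsilon$ is small, and hence that $n$ is large. Put $\Theta=4/(z\sigma(\kappa/4))$ and $v_0=3\alpha/(4\Theta^2)$. Choose smooth functions $\psi_0,\psi_1\ge0$ with compact support in $\{\kappa/4\le q\le1-\kappa/4\}$ such that:

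- $\psi_0+\psi_1\le1$, with equality on $[\kappa/2,1-\kappa/2]\times[0,1/4]$;
- $\psi_0=0$ for $v\ge2v_0$, and $\psi_1=0$ for $v\le v_0$.

Let $J$ be the indicator of $X>z\sigma(\bar q)-C/\sqrt n$. Chebyshev's inequality gives $P(|\bar T-\bar q|>\kappa/2)\le C/n$. Lemma 4 then yields
$$P(\mathcal E)\le E[\psi_0(A)J]+E[\psi_1(A)J]+C/n .$$

On the support of $\psi_0$ we have
$$J\le\mathbf 1\{|X|\ge2/\Theta\}\le\frac1\Theta\int_{-\Theta}^\Theta(1-e^{\mathrm i\theta X})\,d\theta .$$
By Eq. (3),
$$E[\psi_0(A)J]\le E[\psi_0(A)\Theta^2\bar v/3]+C\delta\le\tfrac\alpha2E\psi_0(A)+C\delta .$$

On the support of $\psi_1$ we have $\sigma(\bar q)^2/\bar v\ge1+4\Delta\ge(1+\Delta)^2$. Eq. (4) with $h(q,v)=z\sigma(q)$ gives
$$E[\psi_1(A)J]\le E\big[\psi_1(A)\bar\Phi(z(1+\Delta))\big]+C\delta .$$

Since $0\le\Delta\le1/4$, both $\alpha/2$ and $\bar\Phi(z(1+\Delta))$ are at most $\alpha-c\Delta$. Therefore
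$$P(\mathcal E)\le\alpha-cD+C\epsilon D^{1/3}+C\epsilon^2 .$$
The maximum over $D\ge0$ is at most $\alpha+C\epsilon^{3/2}$, as claimed. ∎

The last inequality describes a trade-off. To exploit its luck the source must change its success probability, and every such change lowers the variance below the binomial value. Exchanging successes and failures gives the same theorem for upper confidence bounds.

## V. Optimality

Let $p_0=1/2$ and $p_1=(1+2\kappa)/4$. A *switching source* first tosses $m\ge1$ fair coins. It then outputs a bit $B=T_{m+1}$, whose law may depend on these tosses. In all remaining rounds it plays independently with success probability $p_B$. We write $\Sigma=\sum_{i\le m}(2T_i-1)$.

**Lemma 5.** *If $n$ is large and $m/n$ is below a small constant, a switching source satisfies*
$$P(\mathcal E)\ge\alpha+c_1\frac{E[\Sigma B]}{\sqrt n}-C\Big(\frac mn+\frac1{\sqrt n}\Big),\qquad c_1=\frac{\Phi'(z)}2\Big(\frac1{\sigma(p_1)}-2\Big)>0 .$$

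*Proof.* Condition on the first $m+1$ rounds. Then $\bar q=p_B+O(m/n)$ is fixed, and $\kappa\le\bar T\le1-\kappa$ except with probability $O(1/n)$. Up to $O(n^{-1/2})$, the variable $X-\Sigma/(2\sqrt n)$ is a centred and scaled binomial with variance $\sigma(p_B)^2(1+O(m/n))$. By Lemma 4 and the Berry–Esseen theorem, the conditional probability of $\mathcal E$ is
$$\bar\Phi\Big(z-\frac{\Sigma}{2\sigma(p_B)\sqrt n}\Big)+O\Big(\frac mn+\frac1{\sqrt n}\Big).$$
Expand $\bar\Phi$ to first order at $z$, with remainder $O(\Sigma^2/n)$, and use $E\Sigma=0$ and $E\Sigma^2=m$. ∎

It remains to correlate $B$ with $\Sigma$ using few states. Following the idea of [12], we let the round number hold part of the information.

**Lemma 6.** *Let $L\ge1$ be an integer, $w\ge(4L)^{3/2}$ and $w^2\le m\le w^{L+2}$. With $w$ states and deterministic updates, one can compute from $m$ fair tosses a bit $B$ such that*
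$$E[\Sigma B]\ge8^{-L}(mw)^{1/3}/64 .$$

*Proof.* A *routine* reads a fixed number of independent fair signs, called its length, and outputs a fair sign $\eta$. Its *gain* is $g=E[\eta S]$, where $S$ is the sum of its inputs. Thus $E[S\mid\eta]=g\eta$.

*Base routine.* Run a simple random walk from 0, absorbed at $\pm k$, for $N$ steps, where $N$ is the odd one of $k^2$ and $k^2+1$. Its endpoint $Z$ is symmetric and nonzero. Since $EZ^2$ is the expected number of moves, $EZ^2\ge k^2P(|Z|<k)$. Clearly also $EZ^2\ge k^2P(|Z|=k)$. Hence $E|Z|\ge EZ^2/k\ge k/2$. Outputting $\operatorname{sign}Z$ gives a routine with at most $4k$ states, length at most $2k^2$ and gain at least $k/2$.

*Amplification.* Take a routine with $w'$ states, length $\ell$ and gain $g$, and use its outputs as the steps of the same walk. Each step is allotted $2k-1$ consecutive slots of length $\ell$, one for each position $|j|<k$. A walker at $j$ waits for slot $j$ and runs the routine there. During that slot it need not store $j$, which is determined by the round number. It then stores its new position until the step ends.

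This uses $2k-1$ waiting states, $w'$ working states and $2k+1$ finished states, for a total of $w'+4k$. The length is at most $4k^3\ell$. Given the outputs of the slots used, the inputs in the other slots remain fair, so the sum of all inputs has conditional mean $gZ$. The new gain is $gE|Z|\ge gk/2$.

*Parameters.* Start from the base routine with $k=\lfloor w/8\rfloor$, whose gain is at least $w/32$. Let $x=(m/w^2)^{1/(3L)}\in[1,w^{1/3}]$. If $x<2$, keep this routine. Otherwise amplify it $L$ times with $k=\lfloor x/2\rfloor$. In both cases we use at most $w/2+2Lw^{1/3}\le w$ states and at most $w^2x^{3L}=m$ inputs. The gain is at least
$$\frac w{32}\Big(\frac x8\Big)^L=\frac{8^{-L}(mw)^{1/3}}{32}.$$
Ignore any remaining inputs and put $B=(1+\eta)/2$. ∎

**Theorem 3.** *For every $\gamma>0$ there is $c=c(\alpha,\kappa,\gamma)>0$ such that, for large $n$ and $n^\gamma\le w\le\sqrt n$,*
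$$\alpha_{n,w}\ge\alpha+c\,(w^2/n)^{1/4}.$$
*Sources with deterministic updates suffice.*

*Proof.* Let $\tau>0$ be a small constant, and put
$$L=\lceil1/\gamma\rceil,\qquad w'=\lfloor\tau w\rfloor,\qquad m=\lceil\tau^2w^{1/2}n^{3/4}\rceil .$$
For large $n$ we have $w'^2\le m\le2\tau^2n\le w'^{\,L+2}$. Lemma 6 thus provides a bit $B$ computed with $w'$ states, and afterwards the switching source only needs to store $B$. Lemma 5 gives
$$P(\mathcal E)\ge\alpha+(c\tau-C\tau^2)(w^2/n)^{1/4}-Cn^{-1/2},$$
with $c,C$ independent of $\tau$. A sufficiently small $\tau$ proves the claim. ∎

We do not claim that the rate is sharp for bounded $w$.

## VI. A corrected bound

The two theorems determine how far $\hat q_\alpha$ must be lowered to become a valid confidence bound.

**Corollary 1.** *There is $K=K(\alpha,\kappa)$ with the following property. Whenever $\alpha'=\alpha-K(w^2/n)^{1/4}\ge\alpha/2$, the statistic*
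$$\hat q=\begin{cases}\hat q_{\alpha'}&\kappa\le\bar T\le1-\kappa,\\[2pt] \bar T-\sqrt{\log n/(8n)}&\text{otherwise}\end{cases}$$
*satisfies $P(\bar q\ge\hat q)\ge1-\alpha$ for every $w$-state source. In the first branch, $\hat q=\hat q_\alpha-O(w^{1/2}n^{-3/4})$.*

*Conversely, under the conditions of Theorem 3 there is $c'>0$ such that no valid statistic is at least $\hat q_\alpha-c'w^{1/2}n^{-3/4}$ throughout that branch. This includes statistics that use the order of the outcomes.*

*Proof.* The second branch errs with probability at most $n^{-1/4}$, by the Azuma–Hoeffding inequality $P(\bar T-\bar q\ge t)\le e^{-2nt^2}$. Theorem 2, with $C$ uniform over $[\alpha/2,\alpha]$, bounds the error of the first branch by $\alpha'+C(w^2/n)^{1/4}$. Take $K=C+1$. The size of the correction follows from Eq. (6).

For the converse, let $c\le\alpha$ be a constant for Theorem 3 that is uniform over $[\alpha/2,\alpha]$. Put $\alpha''=\alpha-\frac c2(w^2/n)^{1/4}$. For small $c'$, Eq. (6) shows that such a statistic is at least $\hat q_{\alpha''}$ on the first branch. By Theorem 3, its worst-case error exceeds $\alpha$. ∎

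For $w=o(\sqrt n)$ the correction is $o(n^{-1/2})$. Such a memory costs nothing to leading order.

## VII. Illustrations

### A. Extreme frequencies

The condition on $\bar T$ is necessary even for $w=2$. Let $q_1=\alpha(1-1/n)$. After a first success the source outputs only zeros, and after a first failure it tosses fair coins.

In the former case $n\bar T=1$, where $\hat q_\alpha=\alpha/n>\bar q$ [1,4]. In the latter case the error probability tends to $\alpha$, by Lemma 4. Hence $P(\bar q<\hat q_\alpha)\to2\alpha-\alpha^2>\alpha$.

### B. Sequential sampling with a quantum memory

A source with a qubit memory applies a measurement with Kraus operators $K_0,K_1$ in each round. If its initial state is pure, its state is determined by the past outcomes. The probability of success in that state is then exactly $q_i=P(T_i=1\mid T_1,\dots,T_{i-1})$. We use the qubit as an analogue counter, as Aaronson and Drucker [13] did to detect the bias of a coin.

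**Proposition 2.** *There is $c=c(\alpha,\kappa)>0$ such that, for all large $n$, some source with one qubit of memory has $P(\mathcal E)\ge\alpha+c$.*

*Proof.* Start in the state $\cos\omega\,|0\rangle+\sin\omega\,|1\rangle$ with $\omega=\pi/4$. In the first $m$ rounds, let $\sqrt2K_t$ be the rotation that adds $(2t-1)/(2\sqrt m)$ to $\omega$. These outcomes are fair and independent. In round $m+1$, measure in the basis $|0\rangle,|1\rangle$. Afterwards use
$$K_1=\operatorname{diag}(\sqrt{p_0},\sqrt{p_1}),\qquad K_0=\operatorname{diag}(\sqrt{1-p_0},\sqrt{1-p_1}).$$
This is a switching source with $q_{m+1}=\frac12\big(1+\sin(\Sigma/\sqrt m)\big)$. Differentiating $E\cos(u\Sigma)=\cos^mu$ gives
$$E[\Sigma B]=\frac m2\sin(m^{-1/2})\cos^{m-1}(m^{-1/2})\sim\frac12\sqrt{m/e}.$$
For $m=\lceil\tau^2n\rceil$, Lemma 5 yields $P(\mathcal E)\ge\alpha+c\tau-C\tau^2-o(1)$. Take $\tau$ small. ∎

One qubit therefore produces an excess error for which, by Theorem 2, a classical source needs of order $\sqrt n$ states.

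## Appendix: Two classical inequalities

We use the following results from [14, Ch. XVI].

*Esseen's inequality.* Let $\nu_1,\nu_2$ be finite measures on $\mathbb R$ of equal mass, with Fourier transforms $\hat\nu_1,\hat\nu_2$. If $\nu_2$ has a density bounded by $M$, then for every $\Theta>0$,
$$\sup_x|\nu_1(x,\infty)-\nu_2(x,\infty)|\le\frac1\pi\int_{-\Theta}^{\Theta}\frac{|\hat\nu_1(\theta)-\hat\nu_2(\theta)|}{|\theta|}\,d\theta+\frac{24M}{\pi\Theta}.$$

*Berry–Esseen theorem.* The distribution function of a standardized binomial variable with parameters $(n,p)$ differs from $\Phi$ by at most $C/(\sigma(p)\sqrt n)$, where $C$ is absolute.
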